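# The Price of Dense Local Steps in Federated Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Hard Thresholding (Fed-HT) lets each client take $K$ ordinary gradient steps and thresholds only at the server. Because its local iterates are dense, its analysis assumes strong convexity on all of $\mathbb R^d$. In regression this fails whenever a client has fewer than $d$ samples. We ask whether Fed-HT works under the restricted conditions that suffice for iterative hard thresholding, and at what sparsity level.

We show that it works, at a price polynomial in the dimension. Let the target be $\tau^*$-sparse, and let the restricted condition number $\kappa$ exceed an absolute constant. For every $K\ge2$, the required sparsity level is of order $(\kappa^2d^2\tau^*)^{1/3}$. For least squares the answer depends on the parity of $K$: the exponent of $d$ is $2/3$ for even $K$ and $(2K-2)/(3K-2)$ for odd $K$. For Gaussian designs we locate the threshold of global convergence, including its constant. In particular, alternating projections converge globally from about $(2d^2\tau^*\log(d/\tau^*))^{1/3}$ measurements, and this is sharp. Earlier guarantees required more than $d/2$ measurements.

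## I. Introduction

In federated sparse learning, $N$ clients with losses $f_i$ and weights $p_i\ge0$, $\sum_ip_i=1$, cooperate to solve

$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=1}^Np_if_i(x)\quad\text{subject to}\quad\|x\|_0\le\tau .\tag{1}$$

Tong, Liang, Zhu and Bi [1] gave two ways to combine federated averaging [2] with the operator $\mathcal H_\tau$ that keeps the $\tau$ entries of largest magnitude. Fed-HT applies $\mathcal H_\tau$ only to the server's average, while FedIter-HT also applies it after each local step. Their guarantee for Fed-HT needs $\tau\gtrsim\kappa_d^2\tau^*$, where $\kappa_d$ is the *unrestricted* condition number. This drawback motivated FedIter-HT. It leaves open what Fed-HT does when $\kappa_d=\infty$, the usual situation in high dimensions.

For centralized iterative hard thresholding (IHT) [3], the required sparsity level is well understood. A level of order $\kappa^2\tau^*$ is sufficient [4] and necessary [5], [6], and the dimension plays no role. Fed-HT with $K=1$ is IHT. Later federated methods keep the local iterates sparse [7] or use convex penalties [8], [9]. A federated Kaczmarz method with thresholding was tested experimentally in [10]. We know of no analysis of Fed-HT with $K\ge2$ under restricted strong convexity alone.

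The closest results concern a single least-squares client with $K=\infty$. Fed-HT is then the method of alternating projections between an affine space and the sparse vectors. At the exact sparsity level, Qiu and Dogandžić [11] and Hesse, Luke and Neumann [12] proved global convergence when the projection onto the row space keeps more than half of the squared norm of every $2\tau^*$-sparse vector. Taking the trace shows that this needs more than $d/2$ measurements.

**Our Main Contributions** are the following.

(a) We prove that Fed-HT converges linearly under restricted conditions, for every $K$ and with non-IID clients, once $\tau^3\ge16\kappa^2d^2\tau^*$ (Theorem 3.1). For least squares with odd $K$, a smaller level suffices (Theorem 3.2).

(b) We prove matching lower bounds for every constant stepsize, even with identical clients, no noise and $x_0=0$ (Theorem 4.1). The exponent of $d$ in the required level is therefore:

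| $K$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| convex losses | 0 | 2/3 | 2/3 | 2/3 | 2/3 | 2/3 | 2/3 |
| least squares | 0 | 2/3 | 4/7 | 2/3 | 8/13 | 2/3 | 12/19 |

(c) For $N$ clients with $B$ Gaussian samples each, we show that global convergence with stable local steps has a sharp threshold in $NB^3$ (Theorem 5.1). The result allows $\tau=\tau^*$ and $B<\tau^*$.

## II. Preliminaries

| Symbol | Meaning |
|---|---|
| $x^*$ | the target, with $\lVert x^*\rVert_0\le\tau^*\le\tau\le d$ |
| $s$ | $2\tau+\tau^*$ |
| $K,\ \gamma$ | the number of local steps and the stepsize |
| $\pi_S$ | the projection onto the coordinates in $S$ |
| $\Phi_i(x)$ | the local step $x-\gamma\nabla f_i(x)$ |
| $e,\ x^+$ | the error $x-x^*$ and the server iterate following $x$ |

Norms are Euclidean unless indicated. The operator $\mathcal H_\tau$ keeps a set of exactly $\tau$ coordinates and breaks ties arbitrarily. Local gradients are exact throughout.

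**Assumption 1.** Each $f_i$ is convex and differentiable, and whenever $\|v\|_0\le s$,

$$\frac{\rho_s}2\|v\|^2\le f_i(x+v)-f_i(x)-\langle\nabla f_i(x),v\rangle\le\frac{l_s}2\|v\|^2\quad\text{for all }x.$$

We write $\kappa=l_s/\rho_s$.

**Remark 1.** We call an instance *exact* if it satisfies Assumption 1 and $\nabla f_i(x^*)=0$ for every $i$. Then $x^*$ is the unique solution of (1).

We use two standard lemmas, proved in the Appendix for completeness. A tight form of the first is in [13], and the second is essentially in [14].

**Lemma 2.1.** *Let $S$ be the set kept by $\mathcal H_\tau(z)$, and let $V=\operatorname{supp}(x^*)\setminus S$. Then*

$$\|\pi_Vz\|\le\sqrt{\tau^*/\tau}\,\|\pi_S(z-x^*)\|,\qquad \|\mathcal H_\tau(z)-x^*\|\le\big(1+\sqrt{\tau^*/\tau}\big)\|\pi_{S\cup V}(z-x^*)\|.$$

**Lemma 2.2.** *Under Assumption 1, each $f_i$ is $l_d$-smooth on $\mathbb R^d$ with $l_d\le(d/\tau)\,l_s$.*

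## III. The Fed-HT Algorithm under Restricted Conditions

We first recall the algorithm and then give two convergence results.

> **Algorithm 1: Fed-HT [1]**
>
> **Input:** $\gamma$, $K$, $\tau$ and a $\tau$-sparse $x_0$. For $t=0,1,\dots$:
>
> 1. Each client $i$ computes $\Phi_i^K(x_t)$ by $K$ gradient steps.
> 2. The server sets $x_{t+1}=\mathcal H_\tau\big(\sum_ip_i\Phi_i^K(x_t)\big)$.

As in [15], we measure bias by the average drift at the target, $D=\sum_ip_i\Phi_i^K(x^*)-x^*$. It vanishes on exact instances.

**Theorem 3.1.** *Suppose Assumption 1 holds and $\tau^3\ge16\kappa^2d^2\tau^*$. Let $\gamma=\tau/(d\,l_s)$. Then for every $K\ge1$,*

$$\|x_T-x^*\|\le\Big(1-\frac{\gamma\rho_s}4\Big)^T\|x_0-x^*\|+\frac{5\|D\|}{\gamma\rho_s}.\tag{2}$$

*The last term is at most $(5K/\rho_s)\sum_ip_i\|\nabla f_i(x^*)\|$.*

The first local step starts from a sparse point and therefore contracts. The later steps need only avoid expanding. Under the $\mathcal B$-local dissimilarity assumption of [1], the bias is at most $5K\mathcal B\|\nabla f(x^*)\|/\rho_s$.

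**Corollary 3.1.1.** *On an exact instance satisfying Theorem 3.1, the error is at most $\epsilon$ once $T\ge(4\kappa d/\tau)\log(\|x_0-x^*\|/\epsilon)$.*

For quadratic losses, a round of local steps is one gradient step on a surrogate quadratic [16]. When $K$ is odd, the surrogate remains convex even if the local iteration is unstable. This permits a much larger stepsize.

**Theorem 3.2.** *Suppose Assumption 1 holds, each $f_i$ is quadratic, and $K$ is odd. Put $\nu=1-1/K$ and assume*

$$\tau\ge48\kappa^2(d/\tau)^{2\nu}\tau^*.$$

*Let $\gamma=(\tau/d)^\nu/l_s$ if $K\le(d/\tau)^\nu$, and $\gamma=\tau/(d\,l_s)$ otherwise. Then (2) holds.*

For fixed $\kappa$ and $\tau^*$, three local steps thus work at $\tau\asymp d^{4/7}$. On inexact instances, the unstable steps may enlarge $D$. The next section shows that neither sparsity level can be improved by more than a constant factor.

## IV. Matching Lower Bounds

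**Theorem 4.1.** *There is an absolute constant $c\in(0,1)$ with the following property. Fix $\rho_s,l_s$ with $\kappa\ge1440$, and let $2\le\tau^*\le\tau\le d/400$. Consider the condition*

$$\tau\le c\,\kappa^2(d/\tau)^{2\nu}\tau^*.\tag{3}$$

*In each statement below, the instance is exact, the clients are identical, and $x_0=0$.*

*(a) Suppose (3) holds with $\nu=1$. There is one least-squares instance on which Fed-HT never selects $\tau^*-1$ of the $\tau^*$ true coordinates, for every $K$ and every sequence of round-dependent stepsizes $\gamma_t\in[0,2/l_d]$.*

*(b) Suppose (3) holds with $\nu=1$. For every $K\ge2$ and $\gamma>0$, there is an instance on which $x_t\not\to x^*$. For even $K$ it is a least-squares instance.*

*(c) Suppose $K$ is odd and (3) holds with $\nu=1-1/K$. For every $\gamma>0$, there is a least-squares instance on which $x_t\not\to x^*$.*

*Proof Sketch:* We couple three sparse directions to three dense ones. Restricted strong convexity is preserved, but the sparse directions lie close to the null space. Any number of stable local steps then acts as a single gradient step of size $O(\tau/(d\,l_s))$, which is too short to displace false coordinates. With a larger stepsize, the local iteration can be made to return to its starting point after $K$ steps. For quadratics with odd $K$, we instead show that the server iterates are trapped or diverge. Appendix D gives the full proof.

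Combining the three theorems gives the table in the Introduction, whose first column is already known [4], [5].

**Corollary 4.1.1.** *Take parameters in the range of Theorem 4.1. Let $\nu=1$ for convex losses with $K\ge2$ and for least squares with even $K$. Let $\nu=1-1/K$ for least squares with odd $K$. Put*

$$\tau_\nu=(\kappa^2\tau^*d^{2\nu})^{1/(1+2\nu)}.$$

*If $\tau\ge48\tau_\nu$, some stepsize recovers $x^*$ on every exact instance of the class. If $\tau\le c\,\tau_\nu$, no constant stepsize does.*

## V. Statistical Analysis for Gaussian Designs

For random designs, the price of dense steps can be paid in samples while keeping $\tau=\tau^*$.

**Sparse Linear Regression.** Let $p_i=1/N$ and $f_i(x)=\|Y_i-Z_ix\|^2/(2B)$. The matrices $Z_i\in\mathbb R^{B\times d}$ have independent standard Gaussian entries, and $Y_i=Z_ix^*$ for a deterministic $x^*$. We let $d\to\infty$ with

$$\tau=o(d),\qquad(B+\log N)\log d=o(d),\qquad\tau\log^2d=o(NB).\tag{4}$$

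The nonzero local curvatures are close to $d/B$, so we consider the stable stepsizes $\gamma=aB/d$ with fixed $a\in(0,2)$. The number $K$ may depend on $d$. The value $K=\infty$ means that client $i$ projects onto $\{x:Z_ix=Y_i\}$. Define

$$b=1-(1-a)^K,\qquad\eta=\frac{bB}d,\qquad\Theta=\frac{b^2NB^3}{2d^2\tau^*\log(d/\tau)}.$$

**Theorem 5.1.** *Under (4), the following hold with probability tending to one.*

*(a) If $\liminf\Theta>1$, then for every $\tau$-sparse $x_0$ and every $T$,*

$$\|x_T-x^*\|^2\le3\big(1+c'\eta\min\{1,\eta^2\tau/\tau^*\}\big)^{-T}\|x_0-x^*\|^2,$$

*where $c'>0$ depends only on $\liminf\Theta$.*

*(b) If $\limsup\Theta<1$ and $x^*$ has $\tau^*$ nonzero entries of equal magnitude, then Fed-HT has an attracting fixed point whose support is disjoint from that of $x^*$.*

*Proof Sketch:* Normalize $\|x^*\|=1$. The best fit using $\tau$ false coordinates has entries of size $\sqrt{2\log(d/\tau)/(NB)}$. One round raises a missing true coordinate to about $\eta/\sqrt{\tau^*}$. These two sizes agree at $\Theta=1$. Appendix E gives the full proof.

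Taking $N=1$, $K=\infty$ and $\tau=\tau^*$ gives the threshold for alternating projections.

**Corollary 5.1.1.** *Let $\tau^*\le d/\log^4d$, fix $\beta>0$, and take*

$$B=\big\lceil\beta\,(2d^2\tau^*\log(d/\tau^*))^{1/3}\big\rceil$$

*Gaussian measurements. With probability tending to one, alternating projections converge linearly to $x^*$ from every starting point if $\beta>1$. If $\beta<1$ and $x^*$ is as in Theorem 5.1(b), then with probability tending to one they fail on a nonempty open set of starting points.*

A server stepsize, as used in [17], removes this barrier. If the server replaces the average $\bar x$ by $x_t+(\bar x-x_t)/(3\eta)$ before thresholding, the proof of part (a) applies with $\eta$ replaced by $1/3$. It then gives convergence throughout (4).

## VI. Conclusion

Fed-HT does not need unrestricted strong convexity, but leaving even one local step unthresholded makes its worst-case sparsity requirement polynomial in $d$. We determined the exponent for every $K$, and the exact threshold for Gaussian designs. Three matters remain outside these results: minibatch noise in the upper bounds, time-varying unstable stepsizes, and the behavior from the particular start $x_0=0$ below the Gaussian threshold.

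## Appendix

Throughout, $\varrho=\sqrt{\tau/\tau^*}$, and $z$ denotes the server's average before thresholding.

### A. Proofs of Lemmas 2.1 and 2.2

Let $U=S\setminus\operatorname{supp}(x^*)$. Since $|U|=\tau-\|x^*\|_0+|V|$ and $|V|\le\|x^*\|_0\le\tau^*$, we have $|V|\le|U|/\varrho^2$. Each entry of $z$ on $V$ is at most each entry on $U$ in magnitude, and $\pi_Uz=\pi_U(z-x^*)$. This gives the first inequality. The second follows from $\mathcal H_\tau(z)-x^*=\pi_{S\cup V}(z-x^*)-\pi_Vz$.

For Lemma 2.2, split $v$ into $n=\lceil d/s\rceil\le d/\tau$ disjoint $s$-sparse pieces $v_j$. By convexity and restricted smoothness,

$$f_i(x+v)\le\frac1n\sum_jf_i(x+nv_j)\le f_i(x)+\langle\nabla f_i(x),v\rangle+\frac{nl_s}2\|v\|^2.\qquad\square$$

### B. Proof of Theorem 3.1

Lemma 2.2 gives $\gamma\le1/l_d$. Cocoercivity of the gradient of a smooth convex function then gives

$$\|\Phi_i(x)-\Phi_i(y)\|^2\le\|x-y\|^2-\gamma\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle .$$

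Thus $\Phi_i$ is nonexpansive on $\mathbb R^d$. If $x$ is $\tau$-sparse and $y=x^*$, the inner product is at least $\rho_s\|e\|^2$. Using this for the first step and nonexpansiveness for the others,

$$\|\Phi_i^K(x)-\Phi_i^K(x^*)\|\le(1-\gamma\rho_s/2)\|e\|.$$

Averaging over clients, with $S,V$ as in Lemma 2.1, gives

$$\|\pi_{S\cup V}(z-x^*)\|\le(1-\gamma\rho_s/2)\|e\|+\|D\|.\tag{5}$$

The hypothesis says that $1/\varrho\le\gamma\rho_s/4\le1/4$. Lemma 2.1 therefore yields $\|e^+\|\le(1-\gamma\rho_s/4)\|e\|+\frac54\|D\|$, and iterating gives (2).

Finally, nonexpansiveness gives $\|\Phi_i^{k+1}(x^*)-\Phi_i^k(x^*)\|\le\gamma\|\nabla f_i(x^*)\|$ for every $k$. Summing bounds $\|D\|$. $\square$

### C. Proof of Theorem 3.2

Put $m=d/\tau$. If $K>m^\nu$, then $K\ge3$ and $m^{1/K}<K^{1/(K-1)}\le\sqrt3$. The hypothesis then implies that of Theorem 3.1, which applies. Assume from now on that $K\le m^\nu$.

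Let $A_i$ be the Hessian of $f_i$, and let $\psi(u)=\sum_{k<K}(1-u)^k=(1-(1-u)^K)/u$. Then

$$z-x^*=(I-P)e+D,\qquad P=\sum_ip_i\,\gamma A_i\,\psi(\gamma A_i).$$

For odd $K$ we have $1\le\psi\le K$ on $[0,1]$ and $\frac12\le\psi\le K$ on $[1,2]$. For $u\ge2$ we have $1\le\psi(u)\le u^{K-1}$.

By Lemma 2.2, the spectrum of $\gamma A_i$ lies in $[0,m^{1/K}]$, where $\frac12\le\psi\le m^\nu$. Hence

$$\frac\gamma2\sum_ip_iA_i\preceq P\preceq\frac1{l_s}\sum_ip_iA_i .$$

The set $S\cup V\cup\operatorname{supp}(x)$ has at most $s$ elements and contains $\operatorname{supp}(e)$. The corresponding principal submatrix of $P$ has spectrum in $[\gamma\rho_s/2,1]$, which proves (5). Since $1/\varrho\le\gamma\rho_s/4$, (2) follows as before. $\square$

### D. Proof of Theorem 4.1

Put $h=\kappa/1440\ge1$. By rescaling the loss and the stepsize, assume $\rho_s=1/12$ and $l_s=120h$. Set $\Lambda=hd/(48\tau)$, so that $\Lambda\ge8h$. We take $c=(576\cdot1440)^{-2}$, and (3) becomes

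$$576\,\varrho\le h\,(d/\tau)^\nu.\tag{6}$$

**The instances.** Partition $[d]$ into blocks $I_1,I_2,I_3$ of sizes $1,\tau-1,\tau^*-1$, and blocks $J_1,J_2,J_3$ of size at least $d/4$ each. Let the columns of $E,F\in\mathbb R^{d\times3}$ be the normalized indicators of the $I_j$ and the $J_j$, respectively. Let $\Pi=I-EE^\top-FF^\top$. For $\lambda\in[5h,\Lambda]$, define

$$M=\begin{pmatrix}\sqrt h&\sqrt h&0\\0&1&1\\0&0&1\end{pmatrix},\qquad C=(\lambda I-MM^\top)^{1/2},\qquad G=EM^\top+FC.$$

Computing Frobenius norms gives $\|M\|^2\le5h$ and $\|M^{-1}\|^2\le6$. Thus $C$ is defined, $\|C\|^2\le\lambda$, and $G^\top G=\lambda I$. This completion is the classical dilation of [18].

Let $\phi:\mathbb R\to\mathbb R$ satisfy $\phi(0)=\phi'(0)=0$, with $\phi'$ continuous and piecewise linear with slopes in $[1,12]$. Give every client the loss

$$f(x)=\sum_{j=1}^3\phi\big((G^\top e)_j\big)+\frac h2\|\Pi e\|^2.\tag{7}$$

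For $\phi(t)=t^2/2$, this is a least-squares loss with $l_d=\lambda$.

**Lemma D.1.** *The loss (7) gives an exact instance.*

*Proof.* It is convex and $\nabla f(x^*)=0$. Let $\|v\|_0\le s\le3\tau$, and put $\xi=E^\top v$, $\omega=F^\top v$ and $q=\|\Pi v\|$. Cauchy–Schwarz on each $J_j$ gives $\|\omega\|^2\le(12\tau/d)(\|\omega\|^2+q^2)$. Hence $\|\omega\|^2\le(24\tau/d)q^2\le q^2$, and $\|C\omega\|^2\le hq^2/2$.

Since $G^\top v=M\xi+C\omega$ and $\|v\|^2=\|\xi\|^2+\|\omega\|^2+q^2$,

$$\|G^\top v\|^2+hq^2\ge\tfrac12\|M\xi\|^2+\tfrac12hq^2\ge\tfrac1{12}\|v\|^2,$$

$$12\|G^\top v\|^2+hq^2\le120h\|\xi\|^2+13hq^2\le120h\|v\|^2.$$

Twice the middle expression in Assumption 1 lies between the two left-hand sides. $\square$

If $\Pi e=0$, then $\Pi e$ stays zero during the local steps. The vector $y=G^\top e$ evolves coordinatewise, and

$$y_{k+1}=y_k-\gamma\lambda\,\phi'(y_k),\qquad z=x+G(y_K-y_0)/\lambda.\tag{8}$$

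For $\phi(t)=t^2/2$, this reads

$$z=x-\eta\,GG^\top e,\qquad\eta=\frac{1-(1-\gamma\lambda)^K}\lambda.\tag{9}$$

**Lemma D.2.** *Let $\phi(t)=t^2/2$, $X=6\varrho$ and $x^*=E(X,0,1)^\top$. Suppose that $0\le\eta\le\min\{1/(4h),1/X\}$ in every round. Starting from $x_0=0$, every iterate is supported on $I_1\cup I_2$.*

*Proof.* We show by induction that $x=E(X-w,r,0)^\top$, where

1. $r\ge0$ and $|r-1|\le w-1$;
2. $r\ge1$ or $w+r\ge X$;
3. $X-w\ge r/2$.

These hold initially with $(w,r)=(X,0)$. A round with $\eta=0$ changes nothing. Otherwise put $\alpha=\eta h$, so that $0<\eta\le\alpha\le1/4$.

Here $y=G^\top e=(\sqrt h(r-w),\,r-1,\,-1)^\top$. By (9),

$$z=E\big(X-w^+,\ r^+,\ \eta(2-r)\big)^\top-\eta FCy,$$

$$w^+=w-\alpha(w-r),\qquad r^+=(1-\alpha-\eta)r+\alpha w+\eta .$$

Property 1 persists because $r^+>0$ and

$$(w^+-1)+(r^+-1)=(w-1)+(1-\eta)(r-1)\ge0,$$

$$(w^+-1)-(r^+-1)=(1-2\alpha)(w-1)-(1-2\alpha-\eta)(r-1)\ge0.$$

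If $r\ge1$, then $r^+\ge1$. If $r<1$, then $w^++r^+=w+r+\eta(1-r)\ge X$. This gives property 2.

For property 3, $X-w$ increases by $\alpha(w-r)\ge0$, while $r$ changes by $\alpha(w-r)+\eta(1-r)$. The last term is positive only if $r<1$. In that case $w-r\ge X-2\ge1$, so it is at most $\alpha(w-r)$.

It remains to check that thresholding keeps $I_1\cup I_2$. We have

$$r^+\ge\max\{r/2,\ \alpha w,\ \eta X\}.$$

The first two bounds are immediate. The third follows from $r^+\ge1$ if $r\ge1$, and from $r^+\ge\alpha(w+r)$ if $r<1$.

The $\tau$ entries of $z$ on $I_1\cup I_2$ all exceed $r^+/(2\sqrt\tau)$. The entries on $I_3$ have magnitude

$$\frac{\eta|2-r|}{\sqrt{\tau^*-1}}\le\frac{3\eta\varrho\max\{2,r\}}{2\sqrt\tau}\le\frac{\max\{\eta X,r/2\}}{2\sqrt\tau}\le\frac{r^+}{2\sqrt\tau}.$$

Property 1 gives $\|y\|^2\le3hw^2$. So the entries on the blocks $J_j$ have magnitude at most

$$2\eta w\sqrt{3h\lambda/d}\le\frac{\alpha w}{2\sqrt\tau}\le\frac{r^+}{2\sqrt\tau}.\qquad\square$$

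**Part (a).** Take $\lambda=\Lambda$ in Lemma D.2. For $\gamma_t\in[0,2/\Lambda]$, (9) gives $\eta\in[0,2/\Lambda]$. We have $2/\Lambda\le1/(4h)$, and (6) gives $2/\Lambda\le1/(6\varrho)$. The lemma applies.

For parts (b) and (c), part (a) already covers $\gamma\le2/\Lambda$, since (6) for any $\nu\le1$ implies (6) for $\nu=1$. If $\gamma\ge2/l_s$, take $f=l_s\|e\|^2/2$ and $x^*\ne0$. Then $x_t-x^*=-(1-\gamma l_s)^{Kt}x^*$, which does not tend to zero. We may therefore assume

$$2/\Lambda<\gamma<1/(60h).$$

In this range, $1/(2\gamma)$, $1/\gamma$ and $2/\gamma$ are all admissible values of $\lambda$.

**Part (b).** For even $K$, take $\phi(t)=t^2/2$, $\lambda=2/\gamma$ and $x^*$ as in Lemma D.2. Then $\eta=0$, so $x_t=0$ for all $t$.

For general $K\ge2$, take $\lambda=1/(2\gamma)$. Let $\phi'$ have slopes $12$, $4$ and $1$ on $(-\infty,0]$, $[0,1]$ and $[1,\infty)$, respectively. The map in (8) is $t\mapsto t-\phi'(t)/2$, which has the cycle

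$$5\mapsto1\mapsto-1\mapsto5 .$$

A continuous self-map of an interval with a point of period three has points of every least period [19]; see [20] for related uses in gradient descent. Choose $t_0$ of least period $K$. It is nonzero because $0$ is a fixed point.

Set $x^*=-E(t_0/\sqrt h,0,0)^\top$. At $x=0$ we have $y_0=(t_0,0,0)^\top=y_K$. By (8), $x_t=0$ for all $t$.

**Part (c).** If $\gamma\le(\tau/d)^\nu/h$, take $\lambda=1/\gamma$ in Lemma D.2. Then $\eta=\gamma$, which is below $1/(4h)$ and, by (6), below $1/(6\varrho)$. The lemma applies.

Otherwise let $x^*$ be a standard basis vector, and take

$$f=\tfrac12e^\top Ae,\qquad A=\rho_sI+(10h/\tau)\mathbf 1\mathbf 1^\top.$$

This instance is exact because $\rho_s+10hs/\tau\le l_s$. Since $K$ is odd,

$$(I-\gamma A)^K=\beta I-\frac\Omega\tau\mathbf 1\mathbf 1^\top,\qquad\beta=(1-\gamma\rho_s)^K\in(0,1),$$

$$\Omega=\frac\tau d\Big[\beta+\Big(\gamma\rho_s+\frac{10\gamma hd}\tau-1\Big)^K\Big]\ge\frac\tau d\big(9(d/\tau)^{1/K}\big)^K\ge9.$$

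Put $\sigma=\mathbf 1^\top e$. Initially $|\sigma|\ge1$ and $\|e\|_1\le2|\sigma|$. Suppose these inequalities hold, and let $S$ be the kept set. Then $e^+=-\Omega\sigma\mathbf 1_S/\tau+v$, where $\|v\|_1\le\|e\|_1+1\le3|\sigma|$. Therefore

$$|\sigma^+|\ge(\Omega-3)|\sigma|\ge6|\sigma|,\qquad\|e^+\|_1\le(\Omega+3)|\sigma|\le2|\sigma^+|.$$

Both inequalities persist, and the iterates diverge. $\square$

### E. Proof of Theorem 5.1

Let $S^*=\operatorname{supp}(x^*)$. A round has the form

$$x^+=\mathcal H_\tau(x-Pe),\qquad P=\frac1N\sum_iP_i,\qquad P_i=I-\Big(I-\frac adZ_i^\top Z_i\Big)^K.$$

For $K=\infty$, $P_i$ is the projection onto the row space of $Z_i$. Write $Q(x)=e^\top Pe$. We begin with a deterministic statement, in which $\eta$ may be arbitrarily small.

**Lemma E.1.** *Let $P$ be symmetric, $0<\eta\le1/3$, $0\le\delta\le1/2$ and $0<\varepsilon<1$. Suppose that*

$$|v^\top Pv-\eta\|v\|^2|\le\delta\eta\|v\|^2\quad\text{whenever }\|v\|_0\le s,\tag{10}$$

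$$\|\pi_SP\pi_Vx^*\|\le\eta\vartheta\|\pi_Vx^*\|\quad\text{whenever }V\subseteq S^*,\ |S|=\tau,\ S\cap V=\emptyset.\tag{11}$$

*If $\vartheta\le(1-\varepsilon)(1-\delta)^2\eta\varrho$, then every $\tau$-sparse $x$ satisfies*

$$\Big(1+\frac{\varepsilon^2}{256}\,\eta\min\{1,\eta^2\varrho^2\}\Big)Q(x^+)\le Q(x).$$

*Proof.* Put $z=x-Pe$ and $\Delta=x^+-x$. From $\|x^+-z\|\le\|x-z\|$ we get $2\langle Pe,\Delta\rangle\le-\|\Delta\|^2$. With (10), this gives the usual descent inequality [3],

$$Q(x^+)\le Q(x)-\tfrac12\|\Delta\|^2.\tag{12}$$

We now bound $\|\Delta\|$ from below. Let $S,V$ be as in Lemma 2.1, and put $\eta_-=(1-\delta)\eta$. The identity $Pe^+=x^+-z-(I-P)\Delta$ gives

$$\pi_{S\cup V}Pe^+=-\pi_Vz-v,\qquad v=\pi_{S\cup V}(I-P)\Delta.\tag{13}$$

By (10), $\|v\|\le\|\Delta\|$. Restrict (13) to $S$ and substitute $e^+=\pi_Se^+-\pi_Vx^*$. By (10) and (11),

$$\eta_-\|\pi_Se^+\|\le\|\Delta\|+\eta\vartheta\|e^+\|.$$

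Taking the inner product of (13) with $e^+$ and applying Lemma 2.1 gives

$$\eta_-\|e^+\|\le\|\pi_Vz\|+\|\Delta\|\le\|\pi_Se^+\|/\varrho+\|\Delta\|.$$

Combining the last two displays with the bound on $\vartheta$,

$$\varepsilon\eta_-\|e^+\|\le\Big(1+\frac1{\eta_-\varrho}\Big)\|\Delta\|.$$

Thus $\|\Delta\|\ge(\varepsilon/8)\,\eta\min\{1,\eta\varrho\}\|e^+\|$. Insert this in (12) and use $Q(x^+)\le2\eta\|e^+\|^2$. $\square$

Below, "with high probability" means with probability tending to one. Set

$$\mu=\sqrt{\frac{2\log(d/\tau)}{NB}},\qquad\text{so that}\qquad\Theta=\frac{\eta^2}{\tau^*\mu^2}.$$

By (4), $\eta\to0$ and $\sqrt\tau\mu\to0$.

**Step 1: spectra.** The singular values of an $m\times n$ standard Gaussian matrix with $m\le n$ lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [21]. Apply this to each $Z_i$ with $t=\sqrt{2\log N}+d^{1/4}$. With high probability, all nonzero eigenvalues of all the matrices $Z_i^\top Z_i/d$ equal $1+o(1/\sqrt{\log d})$.

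The maps $u\mapsto(1-u)^K$ are Lipschitz near $a$, uniformly in $K$, and $b\ge1-|1-a|>0$. So the nonzero eigenvalues of $P_i$ equal $b(1+o(1/\sqrt{\log d}))$.

Next apply the same singular value bound to every $s$-column submatrix of the stacked $NB\times d$ design. A union bound shows that its restricted isometry constant, after normalization, is $O(\sqrt{s\log(ed/s)/(NB)})=o(1/\sqrt{\log d})$.

Hence there are a deterministic $\delta=o(1/\sqrt{\log d})$ and an event $\mathcal E$ of high probability on which:

- the nonzero eigenvalues of each $P_i$ lie in $[(1-\delta)b,(1+\delta)b]$;
- each $P_i$ lies between $(1-\delta)(b/d)Z_i^\top Z_i$ and $(1+\delta)(b/d)Z_i^\top Z_i$ in the semidefinite order;
- (10) holds.

**Step 2: cross terms.** Fix an $s$-sparse unit vector $u$. The law of $P_i$ is invariant under orthogonal conjugation. We may therefore write

$$P_iu=(u^\top P_iu)\,u+R_i\omega_i,$$

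where the $\omega_i$ are independent, uniform on the unit sphere of $u^\perp$, and independent of the radii $R_i\ge0$. On $\mathcal E$,

$$\sum_iR_i^2\le\sum_iu^\top P_i^2u\le(1+\delta)^2bN\eta .$$

For a unit vector $v\perp u$, the variable $\langle\omega_i,v\rangle$ is sub-Gaussian with variance proxy $1/(d-1)$. Condition on the radii, and restrict to the event that they satisfy the last display. This event contains $\mathcal E$, so for $t>0$,

$$\Pr\big(v^\top Pu>t,\ \mathcal E\big)\le\exp\Big(-(1-o(1))\frac{NBt^2}{2\eta^2}\Big).$$

Fix $\zeta\in(0,1)$. Take a union bound over $u=\pi_Vx^*/\|\pi_Vx^*\|$ for nonempty $V\subseteq S^*$, over the sets $S$ in (11), and over $v$ in a $\zeta$-net of the unit sphere of $\mathbb R^S$. The number of choices is at most

$$2^{\tau^*}(ed/\tau)^\tau(3/\zeta)^\tau=\exp\big((1+o(1))\,\tau\log(d/\tau)\big).$$

Choose $t=(1+\zeta)\eta\sqrt\tau\mu$. Passing from the net to the sphere costs a factor $1/(1-\zeta)$. Letting $\zeta\to0$ slowly, (11) holds with high probability with

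$$\vartheta=(1+o(1))\sqrt\tau\,\mu=(1+o(1))\,\eta\varrho/\sqrt\Theta.\tag{14}$$

If $\liminf\Theta>1$, Lemma E.1 applies with a fixed $\varepsilon>0$. Together with (10), this proves part (a).

**Step 3: many false correlations are large.** For part (b), normalize $\|x^*\|=1$ and take $u=x^*$. With high probability $\max_i\|Z_iu\|=o(\sqrt d)$, so $\max_iu^\top P_iu=o(1)$. On $\mathcal E$,

$$R_i^2=u^\top P_i^2u-(u^\top P_iu)^2\ge(u^\top P_iu)\big((1-\delta)b-u^\top P_iu\big).$$

Summing gives $\sum_iR_i^2\ge(1-o(1))bN\eta$.

Given the radii, $\|\sum_iR_i\omega_i\|^2$ has mean $\sum_iR_i^2$ and variance at most $2(\sum_iR_i^2)^2/(d-1)$. By Chebyshev's inequality, the component of $Px^*$ orthogonal to $x^*$ has norm at least $(1-o(1))\eta\sqrt{d/(NB)}$ with high probability.

Its direction is uniform on the sphere of $u^\perp$. Outside $S^*$, the entries of this direction are independent standard Gaussians divided by a common factor, which is $(1+o(1))\sqrt d$ with high probability. For fixed $\zeta\in(0,1)$, the number of these Gaussians exceeding $(1-\zeta)\sqrt{2\log(d/\tau)}$ is binomial, and its mean divided by $\tau$ tends to infinity. So, with high probability,

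$$|(Px^*)_l|\ge(1-o(1))\,\eta\mu\quad\text{for at least }2\tau\text{ indices }l\notin S^*.\tag{15}$$

**Step 4: the false fixed point.** Let $\hat x$ minimize $Q$ among the $\tau$-sparse vectors that vanish on $S^*$. Choose it by a fixed rule depending only on the values of $Q$ on that set. A minimizer exists on $\mathcal E$; if there is none, set $\hat x=0$.

Let $U\supseteq\operatorname{supp}(\hat x)$ have size $\tau$ and be disjoint from $S^*$. Put $g=P(x^*-\hat x)$. Optimality gives $\pi_Ug=0$. By (10), (11) and (14),

$$\|\hat x\|\le(1+o(1))\sqrt\tau\,\mu=o(1).$$

Let $g_{\max}=\max_{l\notin U\cup S^*}|g_l|$. By (15), there is a set $W$ of $\tau$ indices outside $U\cup S^*$ with $\|\pi_WPx^*\|\ge(1-o(1))\eta\sqrt\tau\mu$. By (10), $\|\pi_WP\hat x\|\le\delta\eta\|\hat x\|$. Hence $g_{\max}\ge(1-o(1))\eta\mu$.

We next use an exchange argument, as in [22]. For $j\in U$ and $l\notin U\cup S^*$, delete entry $j$ of $\hat x$ and put the value $t$ in entry $l$. Optimality and (10) give

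$$0\le-2tg_l+(1+\delta)\eta(\hat x_j^2+t^2)\quad\text{for all }t.$$

Minimizing over $t$ yields

$$\min_{j\in U}|\hat x_j|\ge\frac{g_{\max}}{(1+\delta)\eta}\ge(1-o(1))\mu.\tag{16}$$

Since $\eta\to0$, this minimum strictly exceeds $g_{\max}$.

It remains to bound $g$ on $S^*$. By (10), $\pi_{S^*}g=\eta x^*+v$ with $\|v\|\le2\delta\eta$. Let $\mathcal L$ be the space of vectors supported on $S^*$ and orthogonal to $x^*$. Let $v^\perp$ be the projection of $g$, equivalently of $v$, onto $\mathcal L$.

Conjugate $P$ by an orthogonal map of $\mathcal L$ that fixes $\mathcal L^\perp$. This preserves the law of $P$, leaves $\hat x$ unchanged, and applies the map to $v^\perp$. Thus the law of $v^\perp$ is rotation invariant in $\mathcal L$. The spherical tail bound gives

$$\|v^\perp\|_\infty\le\|v^\perp\|\sqrt{8\log d/\tau^*}$$

with high probability; if $\tau^*=1$, then $v^\perp=0$. Since $\|x^*\|_\infty=1/\sqrt{\tau^*}$,

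$$\|\pi_{S^*}g\|_\infty\le\frac\eta{\sqrt{\tau^*}}\big(1+2\delta+2\delta\sqrt{8\log d}\big)=(1+o(1))\sqrt\Theta\,\mu .$$

If $\limsup\Theta<1$, this is strictly below the minimum in (16). Therefore $\mathcal H_\tau(\hat x+g)=\hat x$, with a strict gap between the kept and the discarded entries.

By this gap, every point close enough to $\hat x$ is mapped to a nearby point supported on $U$. Among such points the iteration is affine, and by (10) its linear part has norm at most $1-(1-\delta)\eta<1$. Hence $\hat x$ is attracting, which proves part (b). $\square$
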